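\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\setS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cone}{\ell^\infty_+}
\newcommand{\kl}{\underline{\kappa}}
\newcommand{\ku}{\overline{\kappa}}
\newcommand{\pf}[1]{\vskip5pt\noindent\textbf{#1.}}
\newcommand{\done}{\hfill$\Box$\vskip5pt}

\begin{document}

\title{Necessary and Sufficient Small-Gain Conditions for Safety Verification of Interconnected Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which gains guarantee input-to-state safety (ISSf) of a finite or countable network with Lipschitz dynamics and one barrier function per subsystem. The gains are continuous and monotone, and each involves finitely many neighbors. All networks with given gains obey an ISSf estimate if and only if the gain operator has points of decay at arbitrarily small and arbitrarily large levels. For finite networks whose barrier inequalities carry a decay rate, the same condition yields a continuously differentiable barrier function. For two subsystems with max-type gains, it asks only that the loop gain not exceed the identity along one sequence tending to zero and one tending to infinity. We also find the exact conditions under which the subsystem barrier functions can always be composed by a uniformly continuous, a Lipschitz or, for finite networks, a smooth rule. The four conditions are distinct, and none of them forces the safe set to be attractive.
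\end{abstract}

\section{Introduction}

A control system is safe when its state never leaves a prescribed set. For vehicle platoons, robot teams and power grids, this property must be verified in the presence of disturbances, and the system is often too large to be analyzed as a whole.

Barrier functions \cite{prajna,xu} reduce safety to a differential inequality. The effect of disturbances is described by input-to-state safety (ISSf) \cite{kolathaya}, under which the state remains in an enlarged set that shrinks to the safe set as the input tends to zero.

Small-gain theorems deduce a property of a network from the gains of its components. They are well developed for input-to-state stability (ISS); see \cite{jiang,drw} for finite networks and \cite{kawan} for infinite ones. Lyu, Xu and Hong \cite{lyu} brought this technique to ISSf. They treated two subsystems whose loop gain is smaller in magnitude than the identity at every nonzero argument, and later allowed constraints of high relative degree \cite{lyu2}. A discrete-time construction is given in \cite{jagtap}. The most general ISSf result known to us is due to Wang, Liu and Jiang \cite{wang}. It covers finitely many constraints coupled by trajectory estimates, provided that every cycle of gains is a strict contraction at every level of violation. All of these conditions are sufficient ones. Weaker hypotheses have been used for other purposes. Small-gain inequalities on intervals lead to almost global forms of stability for two systems \cite{angeli,feketa}, and assume-guarantee reasoning produces one invariant product set from one compatible choice of bounds \cite{chen,saoud}.

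This leaves the question of exactly which gains guarantee ISSf, and which gains allow a barrier function to be composed from those of the subsystems. There are two obstacles. First, the constructions of \cite{jiang,drw,lyu} follow a continuous path along which the gains contract, and no such path exists once the small-gain inequality fails at some level. Second, a converse must extract information about the gains from an arbitrary barrier function, which need not be a minimum of rescaled subsystem functions, or even monotone in them.

This paper answers both questions for Lipschitz networks with continuous monotone gains, each involving finitely many neighbors. As in \cite{ito}, necessity refers to the class of all networks with the given gains. Theorem~\ref{thm:main} shows that an ISSf estimate is equivalent to a nonstrict gain inequality along a sequence of levels, and gives the best possible bound on the violation. For finite networks with barrier inequalities of the type used in \cite{lyu}, it also provides a continuously differentiable barrier function. Theorem~\ref{thm:comp} characterizes the existence of uniformly continuous, Lipschitz and, for finite networks, smooth composition rules. Theorem~\ref{thm:traj} gives the exact condition for finitely many trajectory estimates of the type used in \cite{wang}. The theorems of \cite{lyu,lyu2,wang} also make the safe set attractive. This can fail under our conditions, and Corollary~\ref{cor:two} shows for two subsystems exactly when it is retained.

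\textbf{Notations and Terminologies.} The index set $I$ is $\{1,\dots,N\}$ or $\{1,2,\dots\}$. For a family $y=(y_i)_{i\in I}$ of Euclidean vectors, $|y|=\sup_i|y_i|$. For an input signal, $\|u\|=\sup_t|u(t)|$. The set of bounded nonnegative families of reals is $\cone$, and $\one$ is the family of ones. Inequalities, maxima and the positive part $r_+=\max\{r,0\}$ act componentwise. We write $s\ll s'$ if $\inf_i(s_i'-s_i)>0$. The classes $\K$, $\K_\infty$ and extended $\K$ are as in \cite{lyu}. We fix a nondecreasing $C^\infty$ function $\theta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

\section{Preliminaries}

We study systems
\begin{equation}\label{eq:sys}
\dot x=f(x,u),\quad x(0)=x_0,
\end{equation}
where $x$ and $u$ take values in Banach spaces $X$ and $U$, and $f$ is Lipschitz on bounded sets. Inputs are bounded and strongly measurable. Statements about a solution refer to its maximal interval of existence. Given constraints $h_i(x)\ge0$, $i\in I$, define the \emph{violation}
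\[
v(x)=(v_i(x))_{i\in I},\quad v_i(x)=(-h_i(x))_+ .
\]
We assume that $v$ maps $X$ continuously into $\cone$. The safe set is $\setS=\{x:v(x)=0\}$.

\begin{definition}[Forward Robust Invariance]
A set is \emph{invariant at level} $w\ge0$ if every solution that starts in it, with any input satisfying $\|u\|\le w$, remains in it.
\end{definition}

\begin{definition}[Input-to-State Safety]\label{def:issf}
System \eqref{eq:sys} is \emph{ISSf with barrier function} $h$ if $h:X\to\R$ is continuous and there are $\gamma,\kl,\ku\in\K_\infty$ such that
\begin{equation}\label{eq:proper}
\kl(|v(x)|)\le(-h(x))_+\le\ku(|v(x)|)
\end{equation}
and $\{x:h(x)+\gamma(w)\ge0\}$ is invariant at level $w$ for every $w\ge0$.
\end{definition}

This is the notion used in \cite{kolathaya,lyu}, together with \eqref{eq:proper}, which ties $h$ to the given constraints. The function $\min\{\phi(h_1),h_2\}$ constructed in \cite{lyu} satisfies \eqref{eq:proper}. Since $\gamma$ is onto, the invariance requirement is equivalent to
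\begin{equation}\label{eq:issf}
h(x(t))\ge\min\{h(x_0),-\gamma(\|u\|)\}.
\end{equation}
If $h$ is $C^1$, then \eqref{eq:issf} gives $\nabla h(x)f(x,u)\ge0$ whenever $h(x)\le-\gamma(|u|)$. Moreover, \eqref{eq:proper} and \eqref{eq:issf} imply the \emph{ISSf estimate}
\begin{equation}\label{eq:est}
|v(x(t))|\le\kappa(\max\{|v(x_0)|,\|u\|\})
\end{equation}
for some $\kappa\in\K_\infty$.

\begin{definition}[Gain Operator]
A gain operator is a map $\Gamma:\cone\times\R_{\ge0}\to\cone$ with $\Gamma(0,0)=0$ such that each $\Gamma_i(s,w)$ is a continuous nondecreasing function of $w$ and of finitely many $s_j$ with $j\ne i$. Its \emph{points of decay at level} $w>0$ form the set
\[
D_w=\{s\in\cone:\ s\ge w\one,\ \Gamma(s,w)\le s\}.
\]
\end{definition}

The following facts are standard for monotone operators; compare \cite{kawan}.

\begin{lemma}\label{lem:decay}
(i) If $w\le w'$, then $D_{w'}\subset D_w$.

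(ii) The componentwise lower limit of a bounded sequence in $D_w$ belongs to $D_w$.

(iii) If $a\in\cone$ lies below some point of $D_w$, then there is a least such point, denoted by $Q_w(a)$.
\end{lemma}

\pf{Proof} Part (i) is monotonicity. If $s=\liminf_m s^m$, then $\Gamma_i(s,w)\le\liminf_m\Gamma_i(s^m,w)$, because $\Gamma_i$ is continuous and nondecreasing in finitely many variables. This gives (ii). For (iii), put $s^0=\max\{a,w\one\}$ and $s^{m+1}=\max\{s^m,\Gamma(s^m,w)\}$. This nondecreasing sequence stays below every point of $D_w$ that lies above $a$, and its componentwise limit belongs to $D_w$. \done

\section{ISSf-Barrier Functions}

This section shows how to build a barrier function from information at a sequence of widely separated levels.

\begin{definition}[Shell]
Let $0<w\le R$. A \emph{shell of level $w$ and radius $R$} is a continuous function $\chi:X\to[0,1]$ that equals $0$ where $|v|\le w/2$, equals $1$ where $|v|\ge R$, and is nonincreasing along all solutions with $\|u\|\le w$.
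\end{definition}

\begin{theorem}\label{thm:glue}
Suppose that \eqref{eq:sys} has a shell of every level $w>0$, with radius $R(w)\to0$ as $w\to0$. Select levels $w_k$, $k\in\mathbb Z$, with $R(w_k)\le w_{k+1}/2$, and let $\chi_k$ be the corresponding shells. Let $c_k=1$ for $k\ge0$ and $0<c_k\le2^k$ for $k<0$. Then the following hold.

(i) The system is ISSf with barrier function $h=-\sum_kc_k\chi_k$, and $\gamma,\kl,\ku$ depend only on the numbers $w_k$ and $c_k$.

(ii) If $X=\R^n$ and the shells are $C^1$, then the $c_k$ can be chosen so that $h$ is $C^1$.
\end{theorem}

\pf{Proof} The levels can be selected recursively in both directions from $w_0=1$. Since $w_{k+1}\ge2w_k$, they tend to $0$ as $k\to-\infty$ and to $\infty$ as $k\to\infty$. The partial sums $C_k=\sum_{j\le k}c_j$ have the same limits. The series $V=-h$ converges uniformly where $|v|$ is bounded, so $V$ is continuous. It vanishes on $\setS$. If $w_k/2\le|v(x)|\le w_{k+1}/2$, then $\chi_j(x)=1$ for $j<k$ and $\chi_j(x)=0$ for $j>k$. Hence
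\begin{equation}\label{eq:layer}
V(x)=C_{k-1}+c_k\chi_k(x)\in[C_{k-1},C_k].
\end{equation}
Thus \eqref{eq:proper} holds for the piecewise linear functions with $\kl(w_{k+1}/2)=C_{k-1}$ and $\ku(w_k/2)=C_k$. It also follows that, for every $m$,
\begin{equation}\label{eq:tail}
\max\{V,C_{m-1}\}=C_{m-1}+\sum_{j\ge m}c_j\chi_j .
\end{equation}
Let $\gamma$ be piecewise linear with $\gamma(w_k)=C_k$. If $w_{m-1}<\|u\|\le w_m$, then \eqref{eq:tail} is nonincreasing along the solution and $C_{m-1}\le\gamma(\|u\|)$. If $u=0$, then $V$ itself is nonincreasing. In both cases \eqref{eq:issf} holds.

For (ii), require also that $c_k|\nabla\chi_k(x)|\le2^k$ for $k<0$ and $|x|\le|k|$. The differentiated series then converges locally uniformly. \done

\section{Small-Gain Theorems for Safety Verification}

We now turn to interconnected systems
\begin{equation}\label{eq:net}
\dot x_i=f_i(x,u),\quad i\in I,
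\end{equation}
with $x_i\in\R^{n_i}$ and $u_i\in\R^{m_i}$. Here $X$ and $U$ are the spaces of bounded families $(x_i)$ and $(u_i)$, the assumptions of Section~II are in force, and each $h_i$ is a $C^1$ function of $x_i$ alone. For finite $I$, the assumptions of Section~II just say that $f$ is locally Lipschitz.

Let $\Gamma$ be a gain operator. We call \eqref{eq:net} a \emph{$\Gamma$-network} if, for all $i$, $x$ and $u$,
\begin{equation}\label{eq:weak}
h_i(x_i)<-\Gamma_i(v(x),|u|)\ \Rightarrow\ \nabla h_i(x_i)f_i(x,u)\ge0 .
\end{equation}
We call it a \emph{strict $\Gamma$-network} if it satisfies the stronger condition
\begin{multline}\label{eq:strict}
h_i(x_i)\le-\Gamma_i(v(x),|u|)\\
\Rightarrow\ \nabla h_i(x_i)f_i(x,u)\ge-\alpha_i(h_i(x_i))
\end{multline}
with $\alpha_i$ of extended class $\K$. The setting of \cite{lyu}, with the adjustment explained in Remark~\ref{rem:abs}, is \eqref{eq:strict} with $N=2$ and
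\begin{equation}\label{eq:two}
\Gamma_i(s,w)=\max\{\phi_i(s_{3-i}),\gamma_i(w)\},
\end{equation}
where $\phi_i\in\K_\infty$ and $\gamma_i\in\K$.

A \emph{chain} in $D_w$ is a map $\sigma:[0,1]\to D_w$, not necessarily continuous, such that $\sigma(\lambda)\ll\sigma(\lambda')$ whenever $\lambda<\lambda'$. It is \emph{steep} if there is $c>0$ with $\sigma(\lambda')-\sigma(\lambda)\ge c(\lambda'-\lambda)\one$ whenever $\lambda<\lambda'$. A point $s\in D_w$ is \emph{strict} if $\Gamma(s,w)\ll s$. The \emph{size} of a point is $|s|$, and that of a chain is $|\sigma(1)|$.

\begin{definition}[Small-Gain Conditions]
The operator $\Gamma$ satisfies (SG1), (SG2), (SG3) or (SG4) if, for every $w>0$, the set $D_w$ contains, respectively,
\begin{itemize}
\item[] (SG1) a point,
\item[] (SG2) a chain,
\item[] (SG3) a steep chain,
\item[] (SG4) a strict point,
\end{itemize}
and these can be chosen with size tending to $0$ as $w\to0$.
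\end{definition}

An object at one level is also an object of the same kind at every lower level. Each condition therefore needs to be checked only along a sequence of levels tending to $0$ and a sequence tending to $\infty$. Clearly (SG3)$\Rightarrow$(SG2)$\Rightarrow$(SG1). For finite $I$, (SG4) implies (SG3), with $\sigma(\lambda)=s+\epsilon\lambda\one$ and $\epsilon$ small.

The first result identifies the gains that guarantee safety.

\begin{theorem}\label{thm:main}
For a gain operator $\Gamma$, the following are equivalent.

(i) $\Gamma$ satisfies (SG1).

(ii) Every $\Gamma$-network satisfies an ISSf estimate \eqref{eq:est}.

(iii) Every strict $\Gamma$-network satisfies an ISSf estimate \eqref{eq:est}.

\noindent If $I$ is finite, they are also equivalent to the following.

(iv) Every strict $\Gamma$-network is ISSf with a $C^1$ barrier function.

\noindent Under (SG1), for finite or countable $I$ and every $w>0$, all $\Gamma$-networks satisfy
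\begin{equation}\label{eq:opt}
\max\{|v(x_0)|,\|u\|\}\le w\ \Rightarrow\ v(x(t))\le Q_w(0).
\end{equation}
No component of this bound can be lowered, even for strict $\Gamma$-networks.
\end{theorem}

The barrier function in (iv) depends on $f$. For compositional verification one wants it to be a function of the $h_i$ alone. We call a continuous map $H:\cone\to\R_{\ge0}$ a \emph{composition rule} for a network if $\kl(|s|)\le H(s)\le\ku(|s|)$ for some $\kl,\ku\in\K_\infty$ and the network is ISSf with barrier function $h=-H\circ v$.

\begin{theorem}\label{thm:comp}
Let $\Gamma$ be a gain operator.

(i) Every strict $\Gamma$-network has a composition rule that is uniformly continuous on bounded sets if and only if (SG2) holds.

(ii) Every strict $\Gamma$-network has a composition rule that is Lipschitz on bounded sets if and only if (SG3) holds.

(iii) For finite $I$, every strict $\Gamma$-network has a composition rule that is $C^1$ on $\{s\gg0\}$ if and only if (SG4) holds.

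\noindent In each case, if the condition holds, one pair $(H,\gamma)$ serves all $\Gamma$-networks, strict or not. In (i) and (ii) one can take $H(s)=\sup_i\psi_i(s_i)$ with nondecreasing $\psi_i$. In (iii) one can make $h$ a $C^\infty$ function of $(h_1,\dots,h_N)$.
\end{theorem}

In \cite{wang}, the constraints may depend on the whole state, and only estimates along solutions are assumed. The exact condition is then the strict one.

\begin{theorem}\label{thm:traj}
Let $I$ be finite and let $\Gamma$ be a gain operator. Consider all systems \eqref{eq:sys} on Euclidean spaces, with continuous $h_i$ and a function $b(x)\ge|v(x)|$, whose solutions satisfy
\begin{equation}\label{eq:traj}
v_i(x(t))\le\max\{b(x_0),\Gamma_i(\bar v(t),\|u\|)\},\quad i\in I,
\end{equation}
where $\bar v(t)=\max_{0\le\tau\le t}v(x(\tau))$. Each of these systems admits $\kappa\in\K_\infty$ with
\begin{equation}\label{eq:trajest}
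|v(x(t))|\le\kappa(\max\{b(x_0),\|u\|\})
\end{equation}
if and only if (SG4) holds.
\end{theorem}

For two subsystems, all the conditions can be read off the loop gain. We say that a subset of $(0,\infty)$ has a property \emph{at both ends} if its intersections with $(0,\epsilon)$ and with $(1/\epsilon,\infty)$ have that property for every $\epsilon>0$.

\begin{corollary}\label{cor:two}
Let $\Gamma$ be given by \eqref{eq:two}, and let
\[
E=\{r>0:\phi_1\circ\phi_2(r)\le r\}.
\]

(i) (SG1) holds if and only if $E$ is nonempty at both ends.

(ii) (SG2) holds if and only if $E$ is uncountable at both ends.

(iii) If $\phi_2^{-1}$ is locally Lipschitz on $(0,\infty)$, then (SG3) holds if and only if $E$ has positive Lebesgue measure at both ends.

(iv) (SG4) holds if and only if $\{r>0:\phi_1\circ\phi_2(r)<r\}$ is nonempty at both ends.

(v) $E=(0,\infty)$ if and only if every strict $\Gamma$-network is ISSf with a barrier function that satisfies
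\begin{equation}\label{eq:attr}
h(x)\le-\gamma(|u|)\ \Rightarrow\ D_+h\ge-\alpha(h(x))
\end{equation}
for some $\alpha$ of extended class $\K$. Here $D_+h$ is the lower right Dini derivative along the solution from $x$ with constant input $u$.
\end{corollary}

\begin{remark}\label{rem:abs}
The arXiv version of \cite{lyu} has $|h_{3-i}|$ where we have $v_{3-i}$. The two agree where $h_1,h_2\le0$, which is the region examined in its proof. The one-sided form, also used in \cite{wang}, is needed. In Example~1 of that version, $\dot x_1=-0.36\pi$ at $x=(0,3\pi/2)$ and $u=0$, so the safe set $\{x_1,x_2\ge0\}$ is not invariant. With this adjustment, Corollary~\ref{cor:two}(v) gives the full conclusion of \cite[Theorem~2]{lyu} under a nonstrict gain inequality, and part (i) shows how much less is needed for ISSf alone.
\end{remark}

\begin{remark}
The four conditions are distinct. Take $\phi_2(r)=r$ and $\phi_1(r)=r+\frac12\operatorname{dist}(r,F)$, where $F\subset[0,\infty)$ is closed and contains $0$. Then $E=F\setminus\{0\}$. If $F=\{0\}\cup\{2^k:k\in\mathbb Z\}$, only (SG1) holds. In this case the loop gain exceeds the identity outside a countable set, and yet every strict network has a $C^1$ barrier function. If $F=\bigcup_{k\ge0}3^kC$, where $C$ is the Cantor set, then (SG2) holds and (SG3) fails. If $F=[0,\infty)$, then (SG3) holds and (SG4) fails. Similar gaps between stability and the existence of continuous, Lipschitz or smooth Lyapunov functions are known for a single dynamical system \cite{auslander,fathi,fathi2}. The small jumps used in the proof of Theorem~\ref{thm:comp} are modeled on the prolongations and chains of those works.
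\end{remark}

\begin{remark}
The cyclic condition of \cite{wang} implies all four conditions. Let $I$ be finite and $\Gamma_i(s,w)=\max\{\max_j\phi_{ij}(s_j),\gamma_i(w)\}$, with gains in $\K\cup\{0\}$. Suppose that the composition along every cycle is below the identity on $(0,\infty)$. Put $r=2\max\{w,\max_i\gamma_i(w)\}$, and let $s_i$ be the largest value obtained by applying to $r$ the gains along a walk, possibly empty, that ends at $i$. Only simple paths matter, so $s\in D_w$ and $s\to0$ as $w\to0$. The edges with $\phi_{ij}(s_j)=s_i$ form no cycle. We can therefore choose small increments $\epsilon_i>0$, in reverse topological order, with $\phi_{ij}(s_j+\epsilon_j)<s_i+\epsilon_i$ for all $i,j$. This gives (SG4).
\end{remark}

The proofs use three lemmas. The first is an invariance principle that is familiar, for finite networks, from assume-guarantee reasoning \cite{chen,saoud}. It is all that the implication (i)$\Rightarrow$(ii) of Theorem~\ref{thm:main} requires.

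\begin{lemma}\label{lem:inv}
In a $\Gamma$-network, if $s\in\cone$ and $\Gamma(s,w)\le s$, then $B(s)=\{x:v(x)\le s\}$ is invariant at level $w$.
\end{lemma}

\pf{Proof} See Appendix. \done

The converse parts of Theorems~\ref{thm:main} and~\ref{thm:comp} come from a single network. For $k\ge1$, regularize the gains by the infimal convolution
\[
G_i(s,w,k)=\inf_{\delta\ge0}\big\{\Gamma_i((s-\delta\one)_+,(w-\delta)_+)+k\delta\big\}.
\]
The \emph{test network} has states $x_i=(p_i,z_i)\in\R^2$, scalar inputs $u_i$, constraints $h_i=-p_i$, and dynamics
\begin{equation}\label{eq:test}
\dot p_i=-p_i+k_i\big(G_i(p_+,|u_i|,k_i)-p_i\big)_+,\quad \dot z_i=0,
\end{equation}
where $k_i=1+|z_i|$.

\begin{lemma}\label{lem:test}
(i) $G_i$ is nondecreasing in $(s,w)$, and $G_i\to\Gamma_i$ pointwise as $k\to\infty$. The test network is a strict $\Gamma$-network.

(ii) Let $a\in\cone$ and $w\ge0$. Let $\mathcal R(a,w)$ be the set of values of $v$ along all solutions of \eqref{eq:test} with $p(0)=a$ and $u\equiv w\one$. If this set is bounded, then some sequence in it converges componentwise to a point $s\ge a$ with $\Gamma(s,w)\le s$.
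\end{lemma}

\pf{Proof} See Appendix. \done

\begin{lemma}\label{lem:path}
Let $I$ be finite and $0<w<R$. Suppose that $D_w$ has no strict point of size at most $R$. Then there is a continuous nondecreasing path $P:[0,NR]\to\cone$ from $w\one$ to a point of norm $R$ such that each $P_i$ is locally constant on the set where $P_i>\Gamma_i(P,w)$.
\end{lemma}

\pf{Proof} See Appendix. \done

\pf{Proof of Theorem \ref{thm:main}}
\emph{(i)$\Rightarrow$(ii).} By Lemma~\ref{lem:decay}, $|Q_w(0)|$ is finite, nondecreasing in $w$, and tends to $0$ with $w$. It is therefore bounded by some $\kappa\in\K_\infty$. Lemma~\ref{lem:inv} gives \eqref{eq:opt}. Letting $w$ decrease to $\max\{|v(x_0)|,\|u\|\}$ gives \eqref{eq:est}.

The implications (ii)$\Rightarrow$(iii) and (iv)$\Rightarrow$(iii) are immediate.

\emph{(iii)$\Rightarrow$(i).} The ISSf estimate of the test network bounds $\mathcal R(w\one,w)$ by $\kappa(w)$. Lemma~\ref{lem:test} gives $s\in D_w$ with $|s|\le\kappa(w)$, which proves (SG1). This point satisfies $s\ge Q_w(0)$ and is a componentwise limit of attained violations. Hence no component of the bound in \eqref{eq:opt} can be lowered.

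\emph{(i)$\Rightarrow$(iv).} Fix $w>0$ and $s\in D_w$. By Theorem~\ref{thm:glue}, it suffices to construct a $C^1$ shell of level $w$ and radius $|s|$. Let $g_i=h_i+s_i$, so that $B(s)=\{x:g_i\ge0\text{ for all }i\}$, and write $\dot g_i=\nabla h_if_i$. If $x\in B(s)$, $g_i=0$ and $|u|\le w$, then \eqref{eq:strict} gives $\dot g_i\ge-\alpha_i(-s_i)>0$. By compactness, there are numbers $w/2\ge\delta_0\ge\delta_1\ge\dots$, all positive, such that, for $x\in B(s)$ and $|u|\le w$,
\begin{equation}\label{eq:collar}
x^{\mathrm T}x\le m+1,\ \ g_i\le\delta_m\ \Rightarrow\ \dot g_i\ge\delta_m .
\end{equation}
Let $M_m\ge1$ bound $|2x^{\mathrm T}f(x,u)|$ for $x^{\mathrm T}x\le m+1$ and $|u|\le w$. Choose a continuous function $\eta>0$ with $\eta\le2^{-m-1}\delta_m/M_m$ on $[m,m+1]$, and put
\[
\epsilon(x)=\int_{x^{\mathrm T}x}^\infty\eta(r)\,\mathrm dr .
\]
Then $\epsilon$ is positive and $C^1$. For $x^{\mathrm T}x\in[m,m+1]$ and $|u|\le w$, we have $\epsilon\le\delta_m$ and $|\dot\epsilon|\le\delta_m$. Define
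\begin{equation}\label{eq:shell}
\chi=1-\prod_{i}\theta(g_i/\epsilon).
\end{equation}
If $|v|\le w/2$, then $g_i\ge w/2\ge\epsilon$ for all $i$, so $\chi=0$. If $|v|\ge|s|$, then some $g_i\le0$, so $\chi=1$. Along solutions,
\begin{equation}\label{eq:dshell}
\dot\chi=-\sum_i\frac{\dot g_i-(g_i/\epsilon)\dot\epsilon}{\epsilon}\,\theta'(g_i/\epsilon)\prod_{j\ne i}\theta(g_j/\epsilon).
\end{equation}
The $i$th summand vanishes unless $x\in B(s)$ and $0<g_i<\epsilon$. In that case \eqref{eq:collar} gives $\dot g_i\ge|\dot\epsilon|$, so the summand is nonnegative. Thus $\dot\chi\le0$, and $\chi$ is the required shell. \done

\pf{Proof of Theorem \ref{thm:comp}}
We prove sufficiency in the first two steps and necessity in the last two.

\textbf{Step 1.} \emph{Sufficiency in (i) and (ii).} Given a chain $\sigma$ in $D_w$, let
\[
\vartheta_i(r)=\inf\big(\{\lambda\in[0,1]:\sigma_i(\lambda)\ge r\}\cup\{1\}\big).
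\]
This function is nondecreasing, equals $0$ for $r\le w$, and equals $1$ for $r>|\sigma(1)|$. For $\lambda\in[0,1]$,
\begin{equation}\label{eq:inverse}
\vartheta_i(r)<\lambda\ \Rightarrow\ r\le\sigma_i(\lambda)\ \Rightarrow\ \vartheta_i(r)\le\lambda .
\end{equation}
Hence $\vartheta_i(r)<\lambda<\lambda'<\vartheta_i(r')$ implies
\[
r'-r>\sigma_i(\lambda')-\sigma_i(\lambda).
\]
For a steep chain, it follows that all $\vartheta_i$ are Lipschitz with constant $1/c$. For a general chain, if $\vartheta_i(r')-\vartheta_i(r)>2/m$, we can take $\lambda$ and $\lambda'$ to be consecutive multiples of $1/m$. Then $r'-r$ exceeds a positive number that depends on $m$ but not on $i$. Thus the $\vartheta_i$ are uniformly equicontinuous.

Put $\chi(x)=\sup_i\vartheta_i(v_i(x))$. Suppose that $\chi<\lambda\le1$ at some time along a solution with $\|u\|\le w$. By \eqref{eq:inverse}, the state then lies in $B(\sigma(\lambda))$. It stays there by Lemma~\ref{lem:inv}, so $\chi\le\lambda$ afterwards. Therefore $\chi$ is a shell of level $w$ and radius $2|\sigma(1)|$ for every $\Gamma$-network.

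Theorem~\ref{thm:glue} now gives the composition rule
\[
H(s)=\sum_kc_k\sup_i\vartheta_{k,i}(s_i),
\]
where $\vartheta_{k,i}$ comes from the chain at level $w_k$. The series converges uniformly on bounded sets, so $H$ is uniformly continuous on them. For steep chains, choose $c_k$ so that the $k$th term has Lipschitz constant at most $2^k$ when $k<0$. Then $H$ is Lipschitz on bounded sets.

Finally, let $\psi_i=\sum_kc_k\vartheta_{k,i}$, so that $\psi_i(s_i)\le H(s)$. Suppose that $w_k/2<|s|\le w_{k+1}/2$. The indices with $s_i>w_k/2$ satisfy $\psi_i(s_i)=C_{k-1}+c_k\vartheta_{k,i}(s_i)$, and the others satisfy $\vartheta_{k,i}(s_i)=0$. Comparison with \eqref{eq:layer} gives $H(s)=\sup_i\psi_i(s_i)$.

\textbf{Step 2.} \emph{Sufficiency in (iii).} Given a strict point $s\in D_w$, choose a constant $\epsilon\in(0,w/2]$ with $\Gamma(s,w)\le s-\epsilon\one$, and define $\chi$ by \eqref{eq:shell}. If $x\in B(s)$ and $g_i<\epsilon$, then $h_i<-\Gamma_i(s,w)$, so \eqref{eq:weak} gives $\dot g_i\ge0$ for $|u|\le w$. By \eqref{eq:dshell}, $\chi$ is a shell of level $w$ and radius $|s|$. It is a $C^\infty$ function of $(h_1,\dots,h_N)$ with bounded derivatives. It depends only on $v$, because its $i$th factor equals $1$ when $h_i\ge0$. Apply Theorem~\ref{thm:glue}, choosing $c_k$ for $k<0$ so that the derivatives of the $k$th term up to order $|k|$ are bounded by $2^k$. The sum is then $C^\infty$ in $(h_1,\dots,h_N)$.

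\textbf{Step 3.} \emph{Necessity in (i) and (ii).} Let $H$ be a composition rule for the test network that is uniformly continuous on bounded sets, with associated functions $\gamma,\kl,\ku$. Fix $w>0$ and put
\[
c=\max\{\ku(w),\gamma(w)\},\quad R=\kl^{-1}(2c).
\]
Note that $R\to0$ as $w\to0$. Let $\omega$ be the modulus of continuity of $H$ on $\{|s|\le R+1\}$. For $\beta\ge c$, let $F_\beta$ be the closure of $\{H\le\beta\}$ under componentwise convergence. It is a compact subset of the metrizable product $[0,\kl^{-1}(\beta)]^I$. We use two properties.
\begin{itemize}
\item If $\beta\le2c$ and $0\le\epsilon\le1$, then $F_\beta+\epsilon\one\subset F_{\beta+\omega(\epsilon)}$.
\item Every $a\in F_\beta$ lies below some $s\in F_\beta$ with $\Gamma(s,w)\le s$.
\end{itemize}
The first follows from the definition of $\omega$ by taking closures. For the second, let $a^m\to a$ componentwise with $H(a^m)\le\beta$. Since $\beta\ge\gamma(w)$, \eqref{eq:issf} gives $\mathcal R(a^m,w)\subset\{H\le\beta\}$. Lemma~\ref{lem:test} yields $s^m\in F_\beta$ with $s^m\ge a^m$ and $\Gamma(s^m,w)\le s^m$. Any cluster point of $(s^m)$ serves as $s$.

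Define the \emph{jump} $T_\epsilon(a)=Q_w(a+\epsilon\one)$ for $0\le\epsilon\le1$. Suppose that $a\ge w\one$ lies below a point of $F_\beta$, where $c\le\beta\le2c$. The two properties show that $T_\epsilon(a)$ exists and lies below a point of $F_{\beta+\omega(\epsilon)}$. Since $w\one\in F_c$, induction shows that
\begin{equation}\label{eq:budget}
\sum_{j=1}^m\omega(\epsilon_j)\le c\ \Rightarrow\ |T_{\epsilon_m}\circ\dots\circ T_{\epsilon_1}\circ T_0(w\one)|\le R,
\end{equation}
all the jumps being defined.

A \emph{schedule} assigns numbers $\epsilon_q\in(0,1]$ to finitely many points $q\in(0,1]$, with $\sum_q\omega(\epsilon_q)\le c$. Take a sequence of schedules. For the $m$th one, let $\sigma^m(\lambda)$ be the result of applying to $T_0(w\one)$ the jumps $T_{\epsilon_q}$ with $q\le\lambda$, in increasing order of $q$. Then $\sigma^m(\lambda)\in D_w$, its norm is at most $R$ by \eqref{eq:budget}, and
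\begin{equation}\label{eq:gap}
\sigma^m(\lambda')\ge\sigma^m(\lambda)+\sum_{\lambda<q\le\lambda'}\epsilon_q\one
\quad\text{for }\lambda<\lambda'.
\end{equation}
By Lemma~\ref{lem:decay}, $\sigma(\lambda)=\liminf_m\sigma^m(\lambda)$ belongs to $D_w$, and $|\sigma(\lambda)|\le R$.

For (i), enumerate the rationals in $(0,1]$ as $q_1,q_2,\dots$, and choose $\epsilon_{q_j}$ with $\omega(\epsilon_{q_j})\le2^{-j}c$. Let the $m$th schedule use $q_1,\dots,q_m$. Then \eqref{eq:gap} gives $\sigma(\lambda')\ge\sigma(\lambda)+\epsilon_q\one$ for any rational $q\in(\lambda,\lambda']$. Thus $\sigma$ is a chain, and (SG2) holds.

For (ii), we have $\omega(\epsilon)\le L\epsilon$ for some $L>0$. Put $d=\min\{1,c/L\}$, and let the $m$th schedule assign $d/m$ to each of $1/m,2/m,\dots,1$. Then \eqref{eq:gap} gives $\sigma(\lambda')\ge\sigma(\lambda)+d(\lambda'-\lambda)\one$, and (SG3) holds.

\textbf{Step 4.} \emph{Necessity in (iii).} Let $H$ be a composition rule for the test network that is $C^1$ on $\{s\gg0\}$. Fix $w>0$, and put $r=\max\{w,\kl^{-1}(\gamma(w))\}$ and $\beta=\ku(3r)$. The set
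\[
\Omega=\{s\gg r\one:H(s)<\beta\}
\]
is open and bounded, contains $2r\one$, and satisfies $H\ge\gamma(w)$ on it. The function $(\beta-H(s))\prod_i(s_i-r)$ is positive in $\Omega$ and zero on its boundary. At a maximizer $s\in\Omega$,
\[
\partial_iH(s)=\frac{\beta-H(s)}{s_i-r}>0\quad\text{for all }i.
\]
All partial derivatives remain positive on a neighborhood $W\subset\Omega$ of $s$. Start \eqref{eq:test} at $p=a\in W$, with all $k_i=k$ and $u\equiv w\one$. By \eqref{eq:issf}, $H(p(t))\le H(a)$, and therefore
\[
\sum_i\partial_iH(a)\big[-a_i+k(G_i(a,w,k)-a_i)_+\big]\le0 .
\]
Letting $k\to\infty$ gives $\Gamma(a,w)\le a$ for every $a\in W$. Take for $a$ the point $s$ with its $i$th coordinate slightly lowered. Since $\Gamma_i$ does not depend on that coordinate, $\Gamma_i(s,w)<s_i$. Hence $s$ is a strict point of $D_w$. Its size is at most $\kl^{-1}(\beta)$, which tends to $0$ with $w$. \done

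\pf{Proof of Theorem \ref{thm:traj}}
Let $\rho(w)\in(0,\infty]$ be the infimum of the sizes of the strict points of $D_w$. This function is nondecreasing, and (SG4) says that it is finite and tends to $0$ with $w$.

Assume (SG4). Take $w>\max\{b(x_0),\|u\|\}$ and a strict point $s\in D_w$. Then $v(x_0)\ll s$. At a first time when some $v_i$ equals $s_i$, we would have $\bar v\le s$, and \eqref{eq:traj} would give $v_i<s_i$. So there is no such time, and $|v(x(t))|\le\rho(w)$. Thus \eqref{eq:trajest} holds for any $\kappa\in\K_\infty$ with $\kappa\ge\rho$.

Now suppose that (SG4) fails. Then there are numbers $0<w_k<R_k<\rho(w_k)$, $k\ge1$, such that either $w_k$ decreases to $0$ with $R_k$ constant, or $w_k$ is constant and $R_k\to\infty$. Let $P^k$ be the corresponding paths from Lemma~\ref{lem:path}. Define a continuous map $p:\R\to\cone$ as follows. It is zero on $(-\infty,-1]$, affine on $[-1,0]$, and equal to $w_1\one$ on $[0,1]$. It then runs through $P^1$, descends linearly to $w_2\one$ over a unit interval, runs through $P^2$, and so on. Let $\zeta:\R\to\R$ be locally Lipschitz and equal to $w_k$ on the interval $J_k$ that carries $P^k$. Consider the scalar system
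\[
\dot x=x_+\,(|u|-\zeta(x))_+,\quad h_i=-p_i,\quad b=|p| .
\]
Its solutions are nondecreasing, and they are constant if $x_0\le0$.

To verify \eqref{eq:traj}, suppose that $p_i(x(t))>p_i(x_0)$. Let $\xi$ be the first point of $[x_0,x(t)]$ at which $p_i$ equals $p_i(x(t))$. Then $p_i<p_i(\xi)$ on $[x_0,\xi)$, so a left neighborhood of $\xi$ lies in some $J_k$. The solution has moved within $J_k$, so $\|u\|\ge w_k$. Since $P_i^k$ is not locally constant at the point corresponding to $\xi$,
\[
p_i(x(t))=p_i(\xi)\le\Gamma_i(p(\xi),w_k)\le\Gamma_i(\bar v(t),\|u\|).
\]
Thus \eqref{eq:traj} holds. The input $u\equiv2w_k$ drives the state across $J_k$ from its left endpoint, where $b=w_k$. Hence \eqref{eq:trajest} would give $R_k\le\kappa(2w_k)$ for all $k$, which is impossible. \done

\pf{Proof of Corollary \ref{cor:two}}
If $s\in D_w$, then $\phi_1(\phi_2(s_1))\le\phi_1(s_2)\le s_1$, so $s_1\in E\cap[w,|s|]$. The inequality is strict for a strict point. Conversely, if $r\in E$, then $(r,\phi_2(r))\in D_w$ whenever
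\[
\max\{w,\gamma_1(w),\gamma_2(w)\}<\min\{r,\phi_2(r)\}.
\]
This holds for small $w$ when $r$ is fixed, and for large $r$ when $w$ is fixed. If moreover $\phi_1(\phi_2(r))<r$, a small increase of the second coordinate gives a strict point. This proves (i) and (iv).

The first component of a chain maps $[0,1]$ injectively into $E$, so its image is uncountable. For a steep chain, the inverse map is Lipschitz and onto $[0,1]$, so the image is not a null set. Conversely, an uncountable compact set $E'\subset E$ carries a nonatomic probability measure $\mu$. If $E'$ has positive measure, let $\mu$ be normalized Lebesgue measure. The quantile function
\[
q(\lambda)=\min\{r\in E':\mu((0,r])\ge\lambda\}
\]
satisfies $\mu((0,q(\lambda)])=\lambda$. Hence $\sigma=(q,\phi_2\circ q)$ is a chain. In the Lebesgue case, $q(\lambda')-q(\lambda)$ is at least $\lambda'-\lambda$ times the measure of $E'$, so $\sigma$ is steep when $\phi_2^{-1}$ is locally Lipschitz. Since $E$ is closed in $(0,\infty)$, we can take $E'$ at either end. This proves (ii) and (iii).

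For (v), suppose that $E=(0,\infty)$. Put
\[
\psi_1(r)=r+\phi_2(r),\quad\psi_2(r)=r+\phi_2^{-1}(r),\quad\sigma_i=\psi_i^{-1}.
\]
Then $\sigma_2=\phi_2\circ\sigma_1$ and $\phi_1\circ\sigma_2\le\sigma_1$. Let $V=\max_i\psi_i(v_i)$, $h=-V$, and $\gamma(w)=w+\max_i\psi_i(\gamma_i(w))$. For $c\ge\gamma(w)$ we have $\Gamma(\sigma(c),w)\le\sigma(c)$, and $\{V\le c\}=B(\sigma(c))$. Lemma~\ref{lem:inv} therefore gives ISSf, and also \eqref{eq:attr} when $V=0$. Now let $V>0$ and $V\ge\gamma(|u|)$. For each $i$ that attains the maximum in $V$, \eqref{eq:strict} gives $\dot v_i\le\alpha_i(-\sigma_i(V))<0$. Since $\psi_i(r)-r$ is increasing, $\psi_i(v_i)$ decreases at least as fast as $v_i$. Thus \eqref{eq:attr} holds for the odd function $\alpha$ with $\alpha(-r)=\max_i\alpha_i(-\sigma_i(r))$, $r\ge0$.

Conversely, suppose that $\phi_1(\phi_2(r))>r$. Take $a=(r,a_2)$ with $a_2$ slightly below $\phi_2(r)$, so that $0\ll a\ll\Gamma(a,0)$. For large $k$, we have $k(G_i(a,0,k)-a_i)>a_i$ for $i=1,2$. In the test network with $k_1=k_2=k$ and $u=0$, it follows that $\dot p_i>0$ whenever $p\ge a$ and $p_i=a_i$. So the solution from $a$ satisfies $p(t)\ge a$. If the network is ISSf, this solution is bounded, hence global, and $h\le-\kl(|a|)$ along it. But \eqref{eq:attr} would then make $h$ grow at least linearly in time, a contradiction. \done

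We close the section with a network that is safe although its safe set is not attractive.

\pf{Example 1} For finite or countable $I$, consider
\[
\dot x_i=-x_i+\sum_ja_{ij}\,g(x_j)+u_i,\quad h_i(x_i)=x_i,
\]
where $g(r)=r(1+\frac12\sin\ln|r|)$ and $g(0)=0$. The weights satisfy $a_{ij}\ge0$, $a_{ii}=0$ and $\sum_ja_{ij}=1$, with finitely many nonzero entries in each row. The function $g$ is odd, increasing and globally Lipschitz, and \eqref{eq:weak} holds with
\[
\Gamma_i(s,w)=\sum_ja_{ij}\,g(s_j)+w .
\]
For $u=0$, the points $-e^{k\pi}\one$, $k\in\mathbb Z$, are unsafe equilibria, both arbitrarily close to $\setS$ and arbitrarily far from it. Hence no theorem that concludes attractivity of $\setS$ can apply, however the gains are chosen.

Let $r_k=e^{2\pi k-\pi/2}$, so that $g(r_k)=r_k/2$. Then $r_k\one\in D_w$ for $w\le r_k/2$. Taking the smallest such $r_k$ in \eqref{eq:opt} gives
\[
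|v(x(t))|\le2e^{2\pi}\max\{|v(x_0)|,\|u\|\},
\]
whatever the size and the graph of the network. For $r\in[r_k,er_k]$ we have $g(r)<3r/4$, so the points $r\one$ form a steep chain of strict points at level $r_k/4$. By Theorem~\ref{thm:comp}, the network has a composition rule that is Lipschitz on bounded sets, and a smooth one if $I$ is finite.

\section{Conclusion}

For the Lipschitz networks considered here, the gains guarantee an ISSf estimate exactly when they have points of decay at arbitrarily small and large levels. Uniformly continuous, Lipschitz and, for finite networks, smooth composition rules correspond exactly to chains, steep chains and strict points of decay. These conditions concern all networks with the given gains, so an individual network may be safe without them.

\section*{Appendix}

\subsection{Proof of Lemma \ref{lem:inv}}
Since $B(s)$ is closed, it suffices to show that a solution starting at $x_0\in B(s)$ stays in $B(s)$ for a short time. We use waveform relaxation. Let $M$ be a bound and $L$ a Lipschitz constant for $f$ on $\{|x-x_0|\le1,\ |u|\le w\}$. Choose $T>0$ with $MT<1$ and $LT<1$. Let $Y$ be the set of continuous curves $y:[0,T]\to B(s)$ with $|y(t)-x_0|\le1$. It is nonempty and complete in the uniform distance $d$.

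For $y\in Y$ and each $i$, solve
\[
\dot\xi_i=f_i(y[\xi_i],u),\quad\xi_i(0)=x_{0,i},
\]
where $y[\xi_i]$ denotes $y$ with its $i$th block replaced by $\xi_i$. Each $\xi_i$ exists on $[0,T]$, is $M$-Lipschitz, and stays within distance $1$ of $x_{0,i}$. Since $\Gamma_i$ does not depend on the $i$th coordinate, $\Gamma_i(v(y[\xi_i]),|u|)\le s_i$. By \eqref{eq:weak}, $h_i(\xi_i)$ is nondecreasing on every interval on which it is below $-s_i$. It starts at or above $-s_i$, so it never falls below this value. Hence $\xi=(\xi_i)\in Y$.

If $y,y'\in Y$ give $\xi,\xi'$, then
\[
d(\xi,\xi')\le LT\max\{d(\xi,\xi'),d(y,y')\},
\]
and so $d(\xi,\xi')\le LT\,d(y,y')$. The map $y\mapsto\xi$ therefore has a fixed point in $Y$. By uniqueness, this fixed point is the solution of \eqref{eq:net} from $x_0$.

\subsection{Proof of Lemma \ref{lem:test}}
(i) The function $G_i$ inherits monotonicity from $\Gamma_i$, and $0\le G_i\le\Gamma_i$. Suppose that $|s-s'|\le\eta$ and $|w-w'|\le\eta$. Replacing $\delta$ by $\delta+\eta$ in the infimum gives $G_i(s,w,k)\le G_i(s',w',k)+k\eta$.

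On a bounded set of pairs $(s,w)$, monotonicity gives a common bound $M$ for all $\Gamma_i$. Only the values $\delta\le M/k$ then matter in the infimum. Consequently $G_i$ is $M$-Lipschitz in $k\ge1$, and
\begin{multline}\label{eq:sandwich}
\Gamma_i\big((s-\tfrac Mk\one)_+,(w-\tfrac Mk)_+\big)\\
\le G_i(s,w,k)\le\Gamma_i(s,w).
\end{multline}
Thus $G_i\to\Gamma_i$, and the right-hand side of \eqref{eq:test} is bounded and Lipschitz on bounded sets, uniformly in $i$. If $h_i\le-\Gamma_i(v,|u|)$, then $p_i\ge G_i(p_+,|u_i|,k_i)$, and so $\dot h_i=-h_i$. Hence \eqref{eq:strict} holds with $\alpha_i(r)=r$.

(ii) Let $R$ bound $\mathcal R(a,w)$. For an integer $k\ge1$, take the solution with $p(0)=a$, $u\equiv w\one$ and all $k_i=k$. Since $\dot p_i\ge-p_i$, we have $p(t)\ge e^{-t}a\ge0$, so $v=p$. The solution is bounded and therefore global. Let
\[
d_i(t)=(G_i(p(t),w,k)-p_i(t))_+,\quad T=k^{-1/2}.
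\]
Integrating \eqref{eq:test} gives
\[
k\int_0^Td_i\,\mathrm dt=p_i(T)-a_i+\int_0^Tp_i\,\mathrm dt\le2R .
\]
Summing with weights $2^{-i}$, we find $t_k\in[0,T]$ such that
\[
\sum_i2^{-i}d_i(t_k)\le2Rk^{-1/2}.
\]
Put $p^k=p(t_k)\in\mathcal R(a,w)$. A subsequence of $(p^k)$ converges componentwise to some $s\in\cone$, and $s\ge a$ because $t_k\to0$. Along this subsequence, \eqref{eq:sandwich} gives $G_i(p^k,w,k)\to\Gamma_i(s,w)$, while $d_i(t_k)\to0$ for each $i$. Therefore $\Gamma(s,w)\le s$.

\subsection{Proof of Lemma \ref{lem:path}}
By assumption, every $s$ with $w\one\le s\le R\one$ has a coordinate with $s_i\le\Gamma_i(s,w)$. Starting at $w\one$, raise such a coordinate by $(R-w)/m$ at unit speed. Repeat this until some coordinate reaches $R$, and keep the path constant afterwards. This defines a nondecreasing $1$-Lipschitz path $P_m$ on $[0,NR]$. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly to a nondecreasing path $P$ with $P(0)=w\one$ and $|P(NR)|=R$.

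Suppose that $P_i(\tau)>\Gamma_i(P(\tau),w)$. For large $m$ in the subsequence, $P_m$ satisfies the same strict inequality on a fixed neighborhood of $\tau$. No step that raises coordinate $i$ starts in this neighborhood. Since the step length tends to $0$, the $i$th coordinate of $P_m$ is constant on a smaller fixed neighborhood for large $m$. The same is then true of $P_i$.

\end{document}
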